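# Outcome bridges are worth one stage or one logarithm: exact regret rates for proximal policy learning under limited overlap

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a one-stage problem, a correct and well-conditioned linear outcome model gives regret $n^{-1/2}$ however heavy the weights are. We ask whether this remains true for the intervention-indexed outcome bridges of Bai, Fang and Chen. It does not, even when every outcome bridge depends on the action alone. For a fixed horizon and supplied treatment bridges, we determine the minimax regret up to constants for all polynomial tail exponents, whether they are imposed on cumulative or on stagewise weights. With stagewise tails, the second-worst stage determines the exponent. When the cumulative weights have a common exponent $\alpha<1$, the rate is $n^{-\alpha/(1+\alpha)}/\log n$, so correct outcome models at all stages save exactly one logarithm. This rate is attained by replacing the cap in the nested score with a logarithmic taper. The capped score misses it for every deterministic cap, even with exact bridges.

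**Keywords:** proximal causal inference; sequential policy learning; limited overlap; outcome bridge; minimax regret

**Mathematics Subject Classification:** 62C20, 62D20, 68T05

**Notation.** There are $n$ independent trajectories of length $T\ge2$. The symbols $\mathbb P$ and $\mathbb E$ refer to the logging law, $\mathbb E_\pi$ to the law under policy $\pi$, and $P_n$ to the sample average. One constant $B$ bounds the model parameters. It is fixed and sufficiently large in terms of $T$ and the tail exponents. The positive constants $c,C$, and those implicit in $\asymp$, depend only on these quantities. Rates are stated for sufficiently large $n$.

## 1. Introduction

Poor overlap makes inverse-probability weights heavy tailed and can rule out estimation at rate $n^{-1/2}$ [2]. The usual remedy is to extrapolate with an outcome model. For one decision, Mou et al. [3] characterize the risk achievable without overlap under kernel outcome models. In Markov decision processes, linear value models replace overlap by a condition on feature moments [4]. The constants can then grow exponentially with the horizon [5], but at a fixed horizon the rate is parametric.

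Proximal methods handle hidden confounding through outcome and treatment bridges [6, 7]. The same remedy is available when the latent state is Markov [8], or when the bridges take the entire proxy history as an argument [9, 10]. In both settings the outcome bridges solve unweighted moment equations.

Bai, Fang and Chen [1] study a different model. Their bridges use only the current proxies, while rewards may depend on earlier latent states. Each outcome bridge is defined under an intervention law and is fitted from moments weighted by the preceding treatment bridges. For cumulative weights with tail exponent $\alpha<1$, they obtain regret bounds with exponent $\alpha/(1+\alpha)$. They also discuss well-conditioned finite-dimensional bridge models [1, Eq. (4.23)]. Their lower bound does not cover such models, because it hides the signal in a covariate cell of vanishing probability.

This raises the question studied here: **if every intervention-indexed outcome bridge follows a correct, well-conditioned linear model, how much overlap is still needed?**

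The answer has four parts. First, outcome models allow the weight of any one stage to be omitted. Second, the nested score remains unbiased when each cumulative weight $x$ is replaced by $x(1-c\log|x|)$. This leads to a tapered score that saves a factor $\log n$. Third, for every choice of tail exponents, one of these two estimators is minimax optimal up to a constant (Theorems 6.1 and 6.2). Fourth, capping cannot deliver the logarithmic saving (Proposition 6.1).

For example, consider two independent stages. Exponents $(1/4,2)$ give regret $n^{-1/2}$, exponents $(1/4,1/2)$ give $n^{-1/3}$, and exponents $(1/2,1/2)$ give $(n\log n)^{-1/3}$. In the first two cases the upper bound of [1] has exponent $1/5$. Unlike hardness results that concern growth in the horizon [5, 11], our lower bounds change the power of $n$ already at $T=2$.

Truncation and shrinkage of weights are established tools [12, 13]. The shape of our taper is familiar from Selberg-type sieve weights [14], and its use here rests on the sequential orthogonality of [1]. Our lower bounds use alternating staircases, known as lightning bolts in approximation by sums of univariate functions [15]. Their multistage version combines adjacent dyadic layers in the manner of Smolyak [16].

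## 2. Problem formulation

### 2.1. Trajectories and policies

At stage $t$, the environment draws a latent state $U_t$, an observed history $H_t$ and an outcome-side proxy $W_t$. The logger then draws an action-side proxy $Z_t$ and an action $A_t\in\{0,1\}$. Finally, the environment draws a reward $Y_t\in[-1,1]$, into which any discounting is absorbed. Everything except the latent states is recorded.

**Assumption 2.1** (Local logging). Given all earlier draws, $(Z_t,A_t)$ has a law $\kappa_t(\cdot\mid U_t,H_t)$. Each draw of the environment may depend on all earlier environment variables and actions, but not on $Z_1,\dots,Z_T$.

This is a structural form of the exchangeability, negative-control and invariance conditions in [1].

A policy $\pi$ replaces the logged action by $\pi_t(H_t)$. Put
$$R_t=\sum_{s\ge t}Y_s,\qquad V(\pi)=\mathbb E_\pi R_1,\qquad \mathrm{Reg}(\widehat\pi)=\sup_{\pi\in\Pi}V(\pi)-V(\widehat\pi).$$
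Here $\Pi=\Pi_1\times\dots\times\Pi_T$. Each $\Pi_t$ is countable, contains both constant rules, and has VC dimension at most $B$. The policy $\pi[t,a]$ takes action $a$ at stage $t$ and follows $\pi$ otherwise. The law $P_t^\pi$ follows $\pi$ before stage $t$ and the logger from then on.

### 2.2. Bridges and weight tails

**Assumption 2.2** (Treatment bridges). The learner is supplied with functions $q_t$ such that, for all $(u,h,a)$,
$$\int \mathbf 1(a'=a)\,q_t(z,a',h)\,\kappa_t(dz,da'\mid u,h)=1. \tag{2.1}$$

The $q_t$ may be signed and unbounded. Remark 5.1 treats approximate bridges.

**Assumption 2.3** (Linear outcome bridges). The learner is supplied with features $\varphi_t(w,a,h)$ and instruments $\psi_t(z,a,h)$ in $\mathbb R^d$, with $d$ and both norms at most $B$. For every $t$ and $\pi\in\Pi$ there is $\theta_t^\pi$, with $|\theta_t^\pi|\le B$, such that $h_t^\pi=\varphi_t^\top\theta_t^\pi$ satisfies
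$$\mathbb E_{\pi[t,a]}\{R_t-h_t^\pi(W_t,a,H_t)\mid U_t,H_t\}=0,\qquad a=0,1. \tag{2.2}$$
The matrix
$$M_t^\pi=\mathbb E_{P_t^\pi}\{\psi_t(Z_t,A_t,H_t)\varphi_t(W_t,A_t,H_t)^\top\}$$
has smallest singular value at least $1/B$.

Equation (2.2) is the outcome-bridge equation [1, Eq. (2.13)], written with the return in place of the nested pseudo-outcome. Without arguments, $q_t,\varphi_t,\psi_t$ are evaluated at the logged action, and $h_t^\pi$ at the target action $\pi_t(H_t)$.

Define
$$Q_s=\prod_{r\le s}q_r,\qquad \eta_{s+1}^\pi=\prod_{r\le s}\mathbf 1\{A_r=\pi_r(H_r)\}q_r,\qquad \eta_1^\pi=1.$$
The products $Q_{s,-t}$ and $\eta^\pi_{s+1,-t}$ omit the factor $r=t$ if it is present. We consider two tail conditions, each required for all $t$ and $u\ge1$:
$$\mathbb P(|Q_t|>u)\le Bu^{-1-\alpha_t},\qquad \alpha_1\ge\dots\ge\alpha_T>0, \tag{C}$$
$$\mathbb P(|q_t|>u\mid q_1,\dots,q_{t-1})\le Bu^{-1-\beta_t},\qquad \beta_t>0. \tag{S}$$
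Because $\Pi$ contains the constant policies, (C) is Assumption 4.1 of [1] up to constants. Lemma 4.1 shows that ordering the $\alpha_t$ loses no generality.

## 3. Identities for the nested score

### 3.1. Transported moments

For a fixed policy and a function $g_s(z,a,h)$, write
$$\overline{g_s}=\int\mathbf 1\{a=\pi_s(H_s)\}\,g_s(z,a,H_s)\,\kappa_s(dz,da\mid U_s,H_s).$$
This is a function of $(U_s,H_s)$, and $\overline{q_s}=1$.

**Lemma 3.1** (Transport with arbitrary factors). *Let $F$ be a function of the environment variables and actions drawn before the logger acts at stage $t+1$. Then*
$$\mathbb E\Big[F\prod_{s\le t}\mathbf 1\{A_s=\pi_s(H_s)\}g_s\Big]=\mathbb E_\pi\Big[F\prod_{s\le t}\overline{g_s}\Big], \tag{3.1}$$
*provided that all functions are nonnegative or the left integrand is integrable. Moreover, if $\mathcal G_t$ is generated by all variables other than $Z_t$, then*
$$|Q_{s,-t}|\le\mathbb E(|Q_s|\mid\mathcal G_t). \tag{3.2}$$

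*Proof.* Write the joint law as a product of kernels. The indicators fix the actions, and $Z_s$ occurs only in $g_s$ and $\kappa_s$. Integrating out each $Z_s$ gives (3.1).

Similarly, the law of $Z_t$ given $\mathcal G_t$ is its law given $(U_t,H_t,A_t)$. By (2.1), $\mathbb E(q_t\mid\mathcal G_t)$ is the reciprocal of the latent probability of the logged action, so it is at least one. This proves (3.2). □

**Lemma 3.2** (Moments that omit one stage). *If all $Q_s$ are integrable, then*
$$M_t^\pi=\mathbb E(\eta_t^\pi\psi_t\varphi_t^\top),\qquad M_t^\pi\theta_t^\pi=\zeta_t^\pi:=\sum_{s\ge t}\mathbb E(\eta_{s+1,-t}^\pi\psi_tY_s). \tag{3.3}$$

*Proof.* The terms are integrable by (3.2). Split each expectation according to $A_t=a$, and apply (3.1) to $\pi[t,a]$ with $g_t=\psi_t$ and $g_r=q_r$ for $r\ne t$. This gives the formula for $M_t^\pi$, together with
$$\zeta_t^\pi-M_t^\pi\theta_t^\pi=\sum_a\mathbb E_{\pi[t,a]}\big[\overline{\psi_t}\,\{R_t-h_t^\pi(W_t,a,H_t)\}\big].$$
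The right side vanishes by (2.2). □

### 3.2. A logarithmic identity

For a function $f$ with $f(0)=0$ and bounded candidates $\widetilde h_t=\widetilde h_t(W_t,H_t)$, define
$$\Psi_\pi(f,\widetilde h)=\sum_{t=1}^T\big[f(\eta_t^\pi)\widetilde h_t+f(\eta_{t+1}^\pi)(Y_t-\widetilde h_t)\big]. \tag{3.4}$$
The identity map gives the nested score of [1]. The map $C_\Lambda(x)=\mathrm{sign}(x)\min(|x|,\Lambda)$ gives its capped version. Let $\ell(x)=x\log|x|$, with $\ell(0)=0$.

**Theorem 3.1** (Logarithmic identity). *Suppose $\max_t\mathbb E|Q_t|^p\le C$ for a fixed $p>1$, and put $\lambda_t=\overline{\ell(q_t)}$. Then $\mathbb E_\pi|\lambda_t|\le C$ and*
$$\mathbb E\Psi_\pi(\mathrm{id},\widetilde h)=V(\pi),\qquad \mathbb E\Psi_\pi(\ell,\widetilde h)=\sum_t\mathbb E_\pi\{\lambda_t(h_t^\pi-\widetilde h_t)\}. \tag{3.5}$$

*Proof.* By (3.1), both $\eta_t^\pi\widetilde h_t$ and $\eta_{t+1}^\pi\widetilde h_t$ have mean $\mathbb E_\pi\widetilde h_t$, while $\eta^\pi_{t+1}Y_t$ has mean $\mathbb E_\pi Y_t$. This proves the first identity.

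Put $\mu_s=\overline{|q_s|^p}$. Jensen's inequality gives $\mu_s\ge1$, so $\overline{|q_s|}$ and $\overline{|\ell(q_s)|}$ are at most $C\mu_s$. By (3.1), $\mathbb E_\pi\prod_{s\le t}\mu_s\le\mathbb E|Q_t|^p$. Hence $\mathbb E_\pi|\lambda_t|\le C$, and every summand in
$$\ell(\eta_{t+1}^\pi)=\sum_{s\le t}\eta_{t+1,-s}^\pi\,\mathbf 1\{A_s=\pi_s(H_s)\}\,\ell(q_s)$$
is integrable. For bounded $F$ as in Lemma 3.1, it follows that
$$\mathbb E\{\ell(\eta^\pi_{t+1})F\}=\mathbb E_\pi\{(\lambda_1+\dots+\lambda_t)F\}.$$
Substituting in (3.4) and collecting the coefficient of $\lambda_t$ gives
$$\mathbb E\Psi_\pi(\ell,\widetilde h)=\sum_t\mathbb E_\pi\{\lambda_t(R_t-\widetilde h_t)\}.$$
Since $\lambda_t$ is a function of $(U_t,H_t)$, (2.2) allows us to replace $R_t$ by $h_t^\pi$. □

**Remark 3.1** (No other transformation is unbiased). Take $T=2$, let $Z_t=W_t=U_t$ be independent fair signs, and set $Y_1=0$ and $Y_2=U_1U_2$. All values and outcome bridges vanish. Let the inverse propensities of action one be $x,x'$ at stage one and $y,y'$ at stage two. With $g(x)=f(x)/x$, the all-ones policy has
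$$4\,\mathbb E\Psi_\pi(f,0)=g(xy)-g(x'y)-g(xy')+g(x'y').$$
Suppose $f$ is continuous on $[1,\infty)$, $f(1)=1$, and this expression always vanishes. Letting $x',y'\downarrow1$ gives Cauchy's functional equation, so $f(x)=x(1-c\log x)$ on $[1,\infty)$ for some real $c$.

## 4. Logarithmic tapering

### 4.1. Tail types and uniform fluctuation

For $\alpha>0$ and an integer $b\ge0$, say that $X$ has *type* $(\alpha,b)$ if
$$\mathbb P(|X|>u)\le Cu^{-1-\alpha}\log^b(eu),\qquad u\ge1.$$
Up to the constant, this is equivalent to $\mathbb E(|X|-u)_+\le Cu^{-\alpha}\log^b(eu)$. Set
$$\rho_n(\alpha,b)=\begin{cases}n^{-\alpha/(1+\alpha)}(\log n)^{b/(1+\alpha)},&\alpha<1,\\ \{(\log n)^{b+1}/n\}^{1/2},&\alpha=1,\\ n^{-1/2},&\alpha>1.\end{cases}$$

**Lemma 4.1** (Types of products). *If $Q_s$ has type $(\alpha,b)$, so does every $Q_{s,-t}$. Under* (S), *the product of the $q_t$ over a nonempty set of stages has type $(\beta,k-1)$, where $\beta$ is the smallest exponent in the set and $k$ is its multiplicity.*

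*Proof.* The first claim follows from (3.2) and Jensen's inequality for $x\mapsto(x-u)_+$.

For the second, successive conditional quantile coupling gives $|q_t|\le Be^{\xi_t}$, where the $\xi_t$ are independent exponentials with rates $1+\beta_t$. The $k$ variables of smallest rate have a gamma-distributed sum, whose tail at $x$ is at most $C(1+x)^{k-1}e^{-(1+\beta)x}$. The others have finite exponential moments of order $1+\beta$, so adding them changes only the constant. □

**Lemma 4.2** (Uniform deviation). *Let $I_\pi$ be the product of $\mathbf 1\{A_s=\pi_s(H_s)\}$ over a fixed set of stages, and let $X$ not depend on $\pi$. Then*
$$\mathbb E\sup_\pi|(P_n-\mathbb E)(I_\pi X)|\le C(\mathbb EX^2/n)^{1/2}. \tag{4.1}$$
*If $X$ has type $(\alpha,b)$, the left side is at most $C\rho_n(\alpha,b)$.*

*Proof.* For a countable class with envelope $F$ and uniform entropy integral $J$, the expected supremum deviation is at most $CJ\|F\|_2/\sqrt n$ [17, Theorem 2.14.1]. Our class has envelope $|X|$. Its entropy integral is bounded because the $I_\pi$ are indicators of intersections of sets from at most $T$ VC classes. This gives (4.1).

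Apply (4.1) to $C_\Lambda(X)$ and bound the remainder by $2\mathbb E(|X|-\Lambda)_+$. Since $\mathbb EC_\Lambda(X)^2=\int_0^\Lambda2u\,\mathbb P(|X|>u)\,du$, the second claim follows with $\Lambda=(n\log^bn)^{1/(1+\alpha)}$ for $\alpha<1$, and with $\Lambda=n$ otherwise. □

### 4.2. Bias and second moment of the taper

For $L=\log\Lambda\ge1$, define
$$\tau_\Lambda(x)=x\Big(1-\frac{\log|x|}{L}\Big)_+,\qquad\tau_\Lambda(0)=0.$$
The taper equals the unbiased transformation $x-\ell(x)/L$ for $|x|\le\Lambda$ and vanishes beyond $\Lambda$.

**Proposition 4.1** (Taper bounds). *If $X$ has type $(\alpha,b)$ with $\alpha<1$, then*
$$\mathbb E|\tau_\Lambda(X)-X+\ell(X)/L|\le C\Lambda^{-\alpha}L^{b-1},\qquad \mathbb E\tau_\Lambda(X)^2\le C\Lambda^{1-\alpha}L^{b-2}.$$

*Proof.* The first expectation equals
$$\frac1L\,\mathbb E\Big\{|X|\log_+\frac{|X|}\Lambda\Big\}=\frac1L\int_\Lambda^\infty\Big(1+\log\frac u\Lambda\Big)\mathbb P(|X|>u)\,du.$$
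Substituting $u=\Lambda y$ gives the first bound. On $(0,\Lambda)$, the derivative of $u^2\log^2(\Lambda/u)$ is at most $2u\log^2(\Lambda/u)$. Therefore
$$L^2\,\mathbb E\tau_\Lambda(X)^2\le\int_0^\Lambda2u\log^2(\Lambda/u)\,\mathbb P(|X|>u)\,du\le CL^b\Lambda^{1-\alpha}\int_0^1y^{-\alpha}\log^2y\,dy.$$
The last integral is finite. □

## 5. The learning procedure

Replace the expectations in (3.3) by sample averages to obtain $\widehat M_t^\pi$ and $\widehat\zeta_t^\pi$. Let $\widehat\theta_t^\pi$ minimize $|\widehat M_t^\pi\theta-\widehat\zeta_t^\pi|$ over $|\theta|\le B$, and let $\widehat h_t^\pi$ be the resulting bridge. Define the *stage-omitting* and *tapered* estimators by
$$\widehat V_{-t}(\pi)=P_n\Big[\sum_{s<t}\eta_{s+1}^\pi Y_s+\eta_t^\pi\widehat h_t^\pi\Big],\qquad \widehat V_\Lambda(\pi)=P_n\Psi_\pi(\tau_\Lambda,\widehat h^\pi).$$
The learner maximizes one of them to within $1/n$. Its regret is at most twice the uniform estimation error plus $1/n$. No sample splitting is needed.

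**Theorem 5.1** (Uniform estimation error).

*(a) If $Q_{1,-t},\dots,Q_{T,-t}$ have type $(\alpha,b)$, then*
$$\mathbb E\sup_\pi|\widehat\theta_t^\pi-\theta_t^\pi|+\mathbb E\sup_\pi|\widehat V_{-t}(\pi)-V(\pi)|\le C\rho_n(\alpha,b).$$

*(b) If $Q_1,\dots,Q_T$ have type $(\alpha,b)$ with $\alpha<1$, and $\Lambda=(n\log^bn)^{1/(1+\alpha)}$, then*
$$\mathbb E\sup_\pi|\widehat V_\Lambda(\pi)-V(\pi)|\le C\rho_n(\alpha,b)/\log n.$$

*Proof.* Write $\rho=\rho_n(\alpha,b)$. Lemma 4.2 also covers features evaluated at the target action, because
$$\varphi_t(W_t,\pi_t(H_t),H_t)=\varphi_t'+\mathbf 1\{A_t=\pi_t(H_t)\}(\varphi_t-\varphi_t'),$$
where $\varphi_t'=\varphi_t(W_t,1-A_t,H_t)$. Both scores are affine in the bounded coefficient vectors, so its bounds hold uniformly over those vectors as well.

(a) Put $\Delta_\pi=B\|\widehat M_t^\pi-M_t^\pi\|+|\widehat\zeta_t^\pi-\zeta_t^\pi|$. Lemma 4.2 gives $\mathbb E\sup_\pi\Delta_\pi\le C\rho$. By the minimizing property and (3.3),
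$$|M_t^\pi(\widehat\theta_t^\pi-\theta_t^\pi)|\le|\widehat M_t^\pi\widehat\theta_t^\pi-\widehat\zeta_t^\pi|+\Delta_\pi\le2\Delta_\pi.$$
The singular-value bound now controls the coefficient error.

For a fixed coefficient $\theta$, (3.1) and (2.2) show that the score in $\widehat V_{-t}$ has mean within $B|\theta-\theta_t^\pi|$ of $V(\pi)$. Its uniform fluctuation has expectation at most $C\rho$. This proves (a).

(b) The choice of $\Lambda$ gives $L\asymp\log n$ and
$$\Lambda^{-\alpha}L^b\asymp(\Lambda^{1-\alpha}L^b/n)^{1/2}\asymp\rho.$$
Since $\tau_\Lambda(\eta^\pi_{t+1})=I_\pi\tau_\Lambda(Q_t)$, Proposition 4.1 and (4.1) bound the expected uniform fluctuation of the tapered score by $C\rho/L$.

The score (3.4) is linear in $f$. For any fixed coefficients $\theta_t$ of norm at most $B$, with corresponding bridges $\widetilde h_t$, Theorem 3.1 and Proposition 4.1 give
$$|\mathbb E\Psi_\pi(\tau_\Lambda,\widetilde h)-V(\pi)|\le\frac CL\Big(\rho+\sum_t|\theta_t-\theta_t^\pi|\Big).$$
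By Lemma 4.1, part (a) applies at every stage. Evaluating these uniform bounds at $\widehat\theta_t^\pi$ proves (b). □

**Remark 5.1** (Approximate treatment bridges). Suppose the procedure uses $\widehat q_t$ with $|\widehat q_t-q_t|\le r|q_t|$, where $r\le1/2$. Each product $x$ of bridges, and its taper, then changes by at most $Cr(1+|x|)$. Hence $\Delta_\pi$ and the scores change by at most $Cr$ in expected supremum, and both bounds in Theorem 5.1 acquire an additive term $Cr$.

## 6. Minimax regret theory

### 6.1. Model classes and a testing lemma

Let $\mathfrak M_n^{\mathrm C}$ be the minimax expected regret over instances satisfying Assumptions 2.1–2.3 and (C). Define $\mathfrak M_n^{\mathrm S}$ in the same way with (S). The learner knows $\Pi$, the supplied functions, $B$ and the exponents.

All our lower bounds use the following construction. Choose a nonempty set $S$ of stages and a random vector $U=(U_t)_{t\in S}$ unaffected by actions. For $t\in S$, action one has probability $e_t(U_t)\in(0,1/2]$, with $\mathbb Ee_t(U_t)\ge1/B$. At other stages, $U_t$ is constant and $e_t=1/2$. Let $H_t$ list past actions and rewards, and set $Z_t=W_t=U_t$. The treatment bridges are then inverse propensities. Take $\Pi$ to consist of the constant policies.

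All rewards before stage $T$ are zero. The final reward is a sign with conditional mean
$$\sigma\,m(U)\prod_{t\in S}A_t,\qquad\sigma\in\{-1,1\}.$$
Only $\sigma$ is unknown.

**Lemma 6.1** (Constant margins). *Suppose that*
$$|m|\le\tfrac12,\qquad\mathbb E(m\mid U_t)=\vartheta>0\quad(t\in S),\qquad n\,\mathbb E\Big[m^2\prod_{t\in S}e_t(U_t)\Big]\le\tfrac16. \tag{6.1}$$
*Then both instances satisfy Assumptions 2.1–2.3, and every learner has expected regret at least $\vartheta/4$ on one of them.*

*Proof.* Under the action sequence $(a_1,\dots,a_T)$, the conditional mean of $R_t$ given $(U_t,H_t)$ is $\sigma\vartheta\prod_{s\in S}a_s$. Thus Assumption 2.3 holds with $\varphi_t=\psi_t=(1-a,a)^\top$ and $M_t^\pi=\mathrm{diag}(1-\mathbb Ee_t,\mathbb Ee_t)$. The other two assumptions hold by construction.

The Kullback–Leibler divergence between signs with means $m$ and $-m$ is $m\log\frac{1+m}{1-m}\le\frac83m^2$. The two sample laws therefore have divergence at most $4/9$. By Pinsker's inequality, their total variation distance is below $1/2$.

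A policy that takes action one throughout $S$ loses $\vartheta$ when $\sigma=-1$. Every other policy loses $\vartheta$ when $\sigma=1$. The two expected regrets consequently sum to at least $\vartheta/2$. □

Taking $S=\{T\}$, $e_T=1/2$ and $m=1/(2\sqrt n)$ gives the lower bound $cn^{-1/2}$ in both classes.

To check (C) below, put $G_t=\prod_{s\le t}\{2e_s(U_s)\}^{-1}$. Given $U$, each action string has probability equal to the reciprocal of its weight, and that weight is at most $2^tG_t$. Hence $\mathbb P(Q_t>u)\le2^tu^{-1}\mathbb P(2^tG_t>u)$, and it suffices to verify
$$\mathbb P(G_t>u)\le Cu^{-\alpha_t} \tag{6.2}$$
with a constant that does not depend on $B$.

### 6.2. Cumulative tails

**Theorem 6.1** (Exact rate under cumulative tails). *Let $\alpha=\alpha_{T-1}$. Then*
$$\mathfrak M_n^{\mathrm C}\asymp\begin{cases}n^{-\alpha/(1+\alpha)}/\log n,&\alpha_T=\alpha<1,\\ n^{-\alpha/(1+\alpha)},&\alpha_T<\alpha<1,\\ (\log n/n)^{1/2},&\alpha=1,\\ n^{-1/2},&\alpha>1.\end{cases}$$
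*Tapering attains the first rate. Omitting stage $T$ attains the others.*

*Proof.* The upper bounds are Theorem 5.1 with $b=0$. For the lower bounds, only $\alpha\le1$ remains. Take $S=\{T-1,T\}$.

*Case $\alpha<1$.* Let $\Gamma=n^{1/(1+\alpha)}$, and let $N\ge1$ be an integer chosen below. Both latent states take values in $\{0,\dots,N\}$, with $e_t(i)=\Gamma^{-i/N}/2$. Define the two layers of a staircase by
$$S_+=\{(i,j):i+j=N\},\qquad S_-=\{(i,j):i+j=N+1\}.$$
Give each of their $2N+1$ points mass $p=\Gamma^{-\alpha}/(6N)$. Give the origin the remaining mass $p_0\ge1/2$. Put
$$\vartheta=\frac p{4p_0},\qquad m(0,0)=0,\qquad m=\vartheta\pm\tfrac14\ \text{ on }S_\pm. \tag{6.3}$$

Each row $i\ge1$ contains one point from each layer, so its conditional mean is $\vartheta$. On row zero, $m-\vartheta$ integrates to $p/4-\vartheta p_0=0$. The same holds for columns by symmetry. Also $|m|\le1/2$, and
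$$n\,\mathbb E(m^2e_{T-1}e_T)\le n\cdot\frac{\Gamma^{-\alpha}}2\cdot\frac14\cdot\frac1{4\Gamma}=\frac1{32}.$$
Thus (6.1) holds with $\vartheta\ge\Gamma^{-\alpha}/(24N)$.

We have $G_t=1$ for $t<T-1$. Moreover, $G_{T-1}\le\Gamma$ and $G_T\le\Gamma^{1+1/N}$, and both equal one outside an event of probability at most $\Gamma^{-\alpha}$. So (6.2) holds whenever
$$\Gamma^{\alpha_T(1+1/N)-\alpha}\le2.$$
If $\alpha_T=\alpha$, take $N=\lceil\log_2\Gamma\rceil$. Otherwise take the constant $N=\lceil\alpha_T/(\alpha-\alpha_T)\rceil$. Lemma 6.1 gives the first two rates.

*Case $\alpha=1$.* Let $J=\lfloor(\log_2n)/10\rfloor$ and $e_t(j)=2^{-j-1}$. For $J<j\le2J$, give the points $(j,0)$, $(0,j)$ and $(j,j)$ masses $2^{-j}$, $2^{-j}$ and $4^{-j}$. Give the origin the remaining mass $p_0\ge1/2$. At any point of mass $p$ other than the origin, $G_{T-1}\le G_T=1/p$. Summing three geometric series proves (6.2).

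Put $x=(20Jn)^{-1/2}$ and $\vartheta=Jx/p_0$. Set $m=0$ at the origin, $m=\vartheta+x/p$ at the axis points, and $m=\vartheta-x/p$ at the diagonal points.

On each nonzero row, $m-\vartheta$ integrates to $x-x=0$. On row zero it integrates to $Jx-\vartheta p_0=0$. Columns are symmetric. Furthermore, $|m|\le\vartheta+16^Jx\to0$. Since $e_{T-1}e_T=p/4$ away from the origin,
$$n\,\mathbb E(m^2e_{T-1}e_T)\le Cn\vartheta^24^{-J}+\tfrac32nJx^2=\tfrac3{40}+o(1).$$
Lemma 6.1 applies with $\vartheta\asymp(\log n/n)^{1/2}$. □

### 6.3. Stagewise tails

The next lower bound uses a single logging design, which does not depend on $n$ and has independent stages.

**Theorem 6.2** (The second-worst stage). *Let $\beta$ be the second smallest of $\beta_1,\dots,\beta_T$, counted with multiplicity. Put $k=\#\{t:\beta_t=\beta\}$ and $K=\#\{t:\beta_t\le\beta\}$. Then*
$$\mathfrak M_n^{\mathrm S}\asymp\begin{cases}(\log n)^{K-2}\{n(\log n)^{k-1}\}^{-\beta/(1+\beta)},&\beta<1,\\ \{(\log n)^{K-1}/n\}^{1/2},&\beta=1,\\ n^{-1/2},&\beta>1.\end{cases}$$
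*Tapering attains the rate when $K=k$ and $\beta<1$. Omitting a worst stage attains it in all other cases.*

*Proof.* Note that $K\ge2$ and $K\in\{k,k+1\}$. After a worst stage is omitted, all products have type $(\beta,K-2)$ by Lemma 4.1. Theorem 5.1(a) then gives the stated upper bound unless $K=k$ and $\beta<1$. In that case all $Q_s$ have type $(\beta,k-1)$, and Theorem 5.1(b) gives it.

For the lower bound, assume $\beta\le1$ and take $S=\{t:\beta_t\le\beta\}$. Let the $U_t$ be independent and uniform on $(0,1]$, with $e_t(u)=u^{1/\beta_t}/2$. For $u\ge2$ we have $\mathbb P(q_t>u)\le u^{-1}(2/u)^{\beta_t}$, so (S) holds.

Define probability densities $f_0=1$ and $f_j=2^j\mathbf 1_{(2^{-j},\,2^{1-j}]}$ for $j\ge1$. For a vector $\mathbf j=(j_t)_{t\in S}$ of nonnegative integers, put $F_{\mathbf j}=\prod_tf_{j_t}(U_t)$ and $|\mathbf j|=\sum_tj_t$. At any point, at most $2^K$ of the $F_{\mathbf j}$ are nonzero. Also,
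$$F_{\mathbf j}\le2^{|\mathbf j|},\qquad\mathbb E\Big[F_{\mathbf j}^2\prod_{t\in S}e_t\Big]\le C\,2^{|\mathbf j|-\sum_tj_t/\beta_t}. \tag{6.4}$$

Let $D_N=\sum_{|\mathbf j|=N}F_{\mathbf j}$, with $D_{-1}=0$, and let $D_{N,t}$ be the part of this sum with $j_t=0$. Define
$$m_N=\sum_{t\in S}D_{N,t}-(K-1)(D_N-D_{N-1}).$$
To compute its margins, use the formal power series $\Phi_t=\sum_{j\ge0}z^jf_j(U_t)$, whose mean is $(1-z)^{-1}$. We have
$$\sum_Nz^Nm_N=\sum_{t\in S}\prod_{s\in S\setminus\{t\}}\Phi_s-(K-1)(1-z)\prod_{s\in S}\Phi_s.$$
Conditionally on any one $U_r$, the mean of the right side is
$$(1-z)^{1-K}+(K-1)(1-z)^{2-K}\Phi_r-(K-1)(1-z)^{2-K}\Phi_r=(1-z)^{1-K}.$$
Comparing coefficients gives
$$\mathbb E(m_N\mid U_r)=\binom{N+K-2}{K-2}. \tag{6.5}$$

*Case $\beta<1$.* The bound on the number of nonzero $F_{\mathbf j}$, together with (6.4), gives $|m_N|\le C2^N$ and
$$\mathbb E\Big[m_N^2\prod_{t\in S}e_t\Big]\le C\sum_{|\mathbf j|\in\{N-1,N\}}2^{|\mathbf j|-\sum_tj_t/\beta_t}\le CN^{k-1}2^{N(1-1/\beta)}.$$
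Indeed, if $K=k$, there are $O(N^{k-1})$ terms of equal order. If $K=k+1$, there are $O(N^{k-1})$ terms for each value of the worst stage's index, and they decay geometrically in that index.

Let $N$ be the least integer with $2^{N(1+\beta)/\beta}\ge n(\log n)^{k-1}$. For small $c$, the function $m=c2^{-N}m_N$ satisfies (6.1). By (6.5), $\vartheta\asymp N^{K-2}2^{-N}$, which is the claimed rate.

*Case $\beta=1$.* Take
$$J=\lfloor(\log_2n)/4\rfloor,\qquad x=c(nJ^{K-1})^{-1/2},\qquad m=x\sum_{N=0}^Jm_N.$$
The differences $D_N-D_{N-1}$ telescope, so $m/x$ is a combination of $O(J^{K-1})$ functions $F_{\mathbf j}$ with bounded coefficients. Each has weighted second moment at most $C$ by (6.4), and $|m|\le Cx2^J\to0$. Thus (6.1) holds for small $c$, with
$$\vartheta=x\binom{J+K-1}{K-1}\asymp(J^{K-1}/n)^{1/2}.$$
Lemma 6.1 completes the proof. □

### 6.4. The cost of capping

**Proposition 6.1** (Capping loses the logarithm). *Assume* (C) *with $\alpha_T=\alpha_{T-1}=\alpha<1$, and let $\pi$ always choose action one. For every deterministic $\Lambda\ge1$, some instance in the class satisfies*
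$$\mathbb E|P_n\Psi_\pi(C_\Lambda,h^\pi)-V(\pi)|\ge cn^{-\alpha/(1+\alpha)}.$$
*The same holds with stage-specific caps.*

*Proof.* Use the staircase (6.3) with $\Gamma=2^N$ and $\sigma=1$, and replace $m$ by $m-\vartheta$. This instance satisfies (C) for every $N$, and all its values and outcome bridges vanish. The score is $\min(\eta^\pi_{T+1},\Lambda)Y_T$, so only the last cap matters. If $\Lambda\le2^{T+N}$, summing over $S_+$, $S_-$ and the origin shows that its mean is
$$\frac p4\Big[\Big(\frac N2+1\Big)\Lambda2^{-T-N}-\min(1,\Lambda2^{-T})\Big],\qquad p=\frac{2^{-N\alpha}}{6N}.$$

If $\Lambda\le2^{T+3}$, take $N=12$. The bracket is at most $-2^{-T-4}$, so the bias is bounded away from zero.

If $2^{T+3}<\Lambda\le2^{T+2}n^{1/(1+\alpha)}$, take $N=\lceil\log_2\Lambda\rceil-T\ge4$. The bracket is at least $N/8$, so the bias is at least $2^{-N\alpha}/192\ge cn^{-\alpha/(1+\alpha)}$.

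For larger $\Lambda$, take $N=\lceil(\log_2n)/(1+\alpha)\rceil$, so that the cap is inactive. A trajectory lies on the staircase and follows $\pi$ with probability at least $c/n$. With probability bounded away from zero, the sample contains such a trajectory. Its weight is at least $2^N$, and given all other data its reward is a sign with mean $\pm1/4$. The expected absolute error is therefore at least $c2^N/n\ge cn^{-\alpha/(1+\alpha)}$. □

## 7. Discussion

An intervention-indexed outcome bridge constrains the return given one latent state, averaged over the others under the target policy. It can therefore correct an error in the weights that is additive across stages. Omitting one stage produces such an error. So does the taper below its threshold, because the logarithm of a product is a sum. Interactions between stages remain unconstrained, and the staircases use them to move the signal into regions that are rarely logged.

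The hard instances reveal each latent state through its proxies, so the slow rates are not caused by weak proxies or ill-posed inversion. They arise because later bridges do not take earlier proxies as arguments. A correct finite-dimensional model on the whole proxy history, as in [9, 10], is a different assumption and is not subject to these lower bounds.

The results concern a fixed horizon, feature dimension and policy complexity. The procedure uses the tail exponents for tuning, and it requires supplied or sufficiently accurate treatment bridges. We do not address the computational cost of policy search.

## 8. Conclusions and future work

With correct linear outcome bridges, the optimal response to limited overlap is either to omit one stage or to taper the cumulative weights. The matching lower bounds show that no other use of the outcome models improves the order of the regret. Two questions remain open: whether the logarithmic saving can be attained without knowing the tail exponent, and how much more can be gained from bridges that involve a bounded number of stages jointly.
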